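# The convexity principle and the limits of nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Polyak's convexity principle, a map of Hilbert spaces with $L$-Lipschitz derivative and regularity constant $\nu$ at the center carries a ball of radius $\varepsilon<\nu/(2L)$ onto a convex set. We prove that, in the worst case over such maps, this radius is the exact boundary of efficient global optimization in high dimension. For every radius we find the sharp bound $E$ for the deviation of the image from convexity. The error $E+\delta$ is attained by a first-order method in a number of steps independent of the dimension. If $E>0$, the error $E-\delta$ requires exponentially many steps, and is NP-hard to guarantee. For $\varepsilon\le\nu/(2L)$ we determine the optimal dimension-free convergence rates of deterministic first-order minimization.

**Keywords:** Convexity, nonlinear image, local programming, oracle complexity, NP-hardness, optimal methods.

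**Mathematical subject classification:** 90C26, 90C60, 52A05, 49M37.

## 1 Introduction

Global minimization of a smooth function of many variables is intractable in general [7], and hidden convexity is a main source of exceptions. A very general result of this kind is due to Polyak [1, 2]. If the derivative of a map is $L$-Lipschitz and is surjective with constant $\nu$ at the center of a ball of radius $\varepsilon<\nu/(2L)$, then the image of the ball is convex. Polyak derived from it a duality theory and a numerical method for nonconvex problems on such balls, which he called local programming. Later work treats Banach spaces [3], quadratic maps [4], topological criteria of hidden convexity [5] and related methods [6].

These results do not tell whether $\nu/(2L)$ limits only a technique or limits computation itself, nor what can be achieved on a larger ball. We answer both questions. Put

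$$E=\begin{cases}0,&\varepsilon\le\nu/(2L),\\ L\left(\varepsilon-\dfrac{\nu}{2L}\right)^2,&\nu/(2L)\le\varepsilon\le\nu/L,\\ \dfrac{L\varepsilon^2}{2}-\dfrac{\nu^2}{4L},&\varepsilon\ge\nu/L.\end{cases}\tag{1}$$

Consider minimization over the ball, in an infinite-dimensional space, of a function whose gradient is $L$-Lipschitz and has norm at least $\nu$ at the center. The least error that a deterministic method can guarantee after $N$ evaluations of the function and its gradient is as follows.

| Radius | Least guaranteed error |
|---|---|
| $\varepsilon<\nu/(2L)$ | $L\varepsilon^2\left(1-\sqrt{1-2L\varepsilon/\nu}\right)^{2N+o(N)}$ |
| $\varepsilon=\nu/(2L)$ | of exact order $L\varepsilon^2N^{-4}$ |
| $\varepsilon>\nu/(2L)$ | between $E$ and $E+O(L\varepsilon^2N^{-2})$ |

In finite dimension, any fixed improvement on $E$ needs exponentially many evaluations, even with randomization and higher derivatives. For explicitly given functions such an improvement is NP-hard.

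Section 2 extends the convexity principle to all balls and shows that the same number $E$ is the sharp bound for nonconvexity of the image. Section 3 constructs the methods; the main one also handles systems of equations and inequalities. Section 4 proves the lower bounds, and Section 5 gives applications to control.

Several of the tools are known. Convexification by a quadratic term appears in [8, 9, 10, 11]. Our Newton steps are of the type studied in [12], and the accelerated schemes come from [13, 14, 15, 16]. The hard functions use the hidden directions of [7] and a stationary form of the construction of Drori and Taylor [17]. To our knowledge, the threshold, the function (1) in both its roles, and the rates in the table are new.

## 2 The convexity principle for arbitrary balls

Let $X,Y$ be real Hilbert spaces and $B=\{x\in X:\|x\|\le\varepsilon\}$. Let $f$ be a differentiable map from a neighborhood of $B$ to $Y$ such that, for some $L>0$ and $\nu\ge0$,

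$$\|f'(x)-f'(z)\|\le L\|x-z\|\quad\forall x,z\in B,\tag{2}$$

$$\|f'(0)^*y\|\ge\nu\|y\|\quad\forall y\in Y.\tag{3}$$

Since $\nu=0$ is allowed, (3) is no restriction. Together with the image $F=f(B)$ we consider the larger set

$$G=\Big\{y\in Y:\ \|y-f(x)\|\le\tfrac L2\big(\varepsilon^2-\|x\|^2\big)\text{ for some }x\in B\Big\}.\tag{4}$$

**Theorem 1.** *Let (2), (3) hold. Then $G$ is convex, $F\subset G$, and $\operatorname{dist}(y,F)\le E$ for all $y\in G$. If $\varepsilon\le\nu/(2L)$, then $G=F$.*

*The bound is sharp. For all $L,\nu,\varepsilon$, the supremum of $\operatorname{dist}(y,F)$ over maps $f:\mathbf R^2\to\mathbf R^2$ satisfying (2), (3) and over $y\in\operatorname{conv}F$ equals $E$.*

Replacing $f(x)$ by $f(\varepsilon x)/(L\varepsilon^2)$, **we assume until the end of Section 4 that $L=\varepsilon=1$.** Thus $\nu$ stands for $\nu/(L\varepsilon)$, errors are measured in units of $L\varepsilon^2$, and $E=0$ exactly when $\nu\ge2$. Writing $s_+=\max\{s,0\}$, we have for $0\le r\le1$

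$$\frac{1-r^2}{2}-\int_r^1(\nu-s)_+\,ds=\int_r^1\big(s-(\nu-s)_+\big)\,ds\le E.\tag{5}$$

Indeed, the last integral is largest at $r=\min\{1,\nu/2\}$, where it equals $E$.

The proof of the theorem rests on two lemmas.

**Lemma 1.** *The function $\|y-f(x)\|+\frac12\|x\|^2$ is convex on $B\times Y$.*

**Proof.** It is the supremum over $\|w\|\le1$ of the functions $(w,y)-(w,f(x))+\frac12\|x\|^2$. Their gradients are monotone by (2). □

For a nonempty closed convex set $C\subset Y$ put $d(x)=\operatorname{dist}(f(x),C)$. A *call* is an evaluation of $f$ and $f'$ at one point.

**Lemma 2.** *From any $x_0\in B$ one can construct, with one call per step, a convergent sequence $x_k\in B$ such that for $k\ge1$*

$$d(x_k)\le\max\Big\{d(x_0)-\int_{\|x_0\|}^1(\nu-s)_+\,ds,\ \frac1{2k^2}\Big\}.$$

*If $\nu\ge2$, the term $1/(2k^2)$ can be replaced by $2^{-k}$.*

**Proof.** Put $b=\min\{1,\nu\}$, $r_0=\|x_0\|$ and $d_k=d(x_k)$. We maintain $\|x_k\|\le r_k\le 1$. If $r_k\ge b$ or $d_k=0$, the process stops and the sequence stays constant.

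Otherwise let $\sigma_k=\nu-r_k>0$. By (2) and (3), $\|f'(x_k)^*y\|\ge\sigma_k\|y\|$. Hence there is $u_k$ with $\|u_k\|\le d_k/\sigma_k$ such that $f(x_k)+f'(x_k)u_k$ is the projection of $f(x_k)$ on $C$. Set

$$s_k=\min\{d_k/\sigma_k,\ b-r_k\},\qquad x_{k+1}=x_k+\frac{s_k\sigma_k}{d_k}u_k,\qquad r_{k+1}=r_k+s_k.$$

The step has length at most $s_k$, and $\sum s_k\le1$, so the sequence converges. By (2),

$$d_{k+1}\le d_k-\sigma_ks_k+\frac{s_k^2}2=d_k-\int_{r_k}^{r_{k+1}}(\nu-s)\,ds.\tag{6}$$

If the process has stopped by step $k$, then either $d_k=0$ or summation of (6) gives the claim.

If it has not, then $s_j=d_j/\sigma_j$ and $d_{j+1}\le s_j^2/2$ for all $j<k$. The $d_j$ do not increase and one of these $s_j$ is at most $1/k$, so $d_k\le1/(2k^2)$. For $\nu\ge2$ we have $\sigma_j\ge1$. Thus $d_1\le1/2$ and $d_{j+1}\le d_j^2/2$, which gives $d_k\le2^{-k}$. □

**Proof of Theorem 1.** Clearly $F\subset G$. By Lemma 1, $G$ is the projection on $Y$ of a convex subset of $B\times Y$.

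Let $y\in G$ and let $x_0$ be a corresponding point in (4). Apply Lemma 2 with $C=\{y\}$. By (5), the limit $x$ of the sequence satisfies $\|f(x)-y\|\le E$. In particular $y\in F$ if $E=0$.

It remains to prove sharpness for $\nu<2$. Put

$$\varphi(t)=\frac{t^2}2-\nu t,\qquad\varphi_*=\min_{|t|\le1}\varphi(t),\qquad\zeta=\sqrt{1-\nu^2/4}.$$

We have $\varphi_*=\frac12-\nu$ for $\nu\ge1$ and $\varphi_*=-\nu^2/2$ for $\nu\le1$. In both cases

$$\varphi(\nu/2)-\frac{\zeta^2}2=-\frac12-\frac{\nu^2}4=\varphi_*-E.\tag{7}$$

For $M>\nu$ the map $f(t,z)=(\varphi(t)-z^2/2,\ Mz)$ satisfies (2), (3). The midpoint of the images of $(\nu/2,\pm\zeta)$ is $y=(\varphi_*-E,0)$. A point of $F$ within distance $E$ of $y$ has $|z|\le E/M$, so its first coordinate is at least $\varphi_*-E^2/(2M^2)$. Thus $\operatorname{dist}(y,F)\ge E-E^2/(2M^2)$, and we let $M\to\infty$. □

The set $G$ has an intrinsic meaning for each individual map. Say that a finite set $S\subset X$ *excludes* a point $y$ if $y\notin g(B)$ for every map $g$ that satisfies (2) on all of $X$ and has $g=f$, $g'=f'$ on $S$.

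**Theorem 2.** *Let $\dim X=\infty$, $\dim Y<\infty$, and let (2) hold on all of $X$. No finite set excludes a point of $G$. Every point outside $G$ is excluded by a one-point set.*

**Proof.** Let $y=f(x)+w$ with $\|w\|\le r^2/2$, where $r=\sqrt{1-\|x\|^2}$. If $r=0$, take $g=f$. Otherwise, for a finite $S$, let $P$ be the orthogonal projection on the span of $x$, of $S$, and of the ranges of $f'(s)^*$, $s\in S$. Take a unit vector $v$ with $Pv=0$ and put

$$g(z)=f(Pz)+r^{-2}(v,z)^2w.$$

Then $g=f$ and $g'=f'$ on $S$, and $g(x+rv)=y$. Moreover,

$$\|(g'(z+h)-g'(z))u\|\le\|Ph\|\,\|Pu\|+|(v,h)|\,|(v,u)|\le\|h\|\,\|u\|.$$

So $S$ does not exclude $y$.

Now let $y\notin G$. The continuous convex function $\|y-f(x)\|+\frac12\|x\|^2$ attains its minimum on $B$ at some $\hat x$, and this minimum exceeds $1/2$. Suppose $g$ satisfies (2) and agrees with $f$ to first order at $\hat x$. The corresponding function for $g$ is convex and has the same value and directional derivatives at $\hat x$. Hence it has the same minimum, and $g(x)=y$ is impossible in $B$. □

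**Remarks.** 1. The case $E=0$ of Theorem 1 is the convexity assertion of Polyak's theorem, now with the limiting radius included.

2. In the setting of Theorem 2, the best enclosure of the image that first-order data can justify is always convex, whatever the shape of the image itself.

## 3 Local programming: methods

We consider the problem

$$d^*=\inf_{x\in B}d(x),\qquad d(x)=\operatorname{dist}(f(x),C).\tag{8}$$

It covers systems of equations and inequalities. It also covers the scalar problem

$$f^*=\inf_{x\in B}f(x),\qquad Y=\mathbf R,\tag{9}$$

for which one takes $C=(-\infty,\,f(0)-\|f'(0)\|-3]$.

As usual [7], we count only calls. The auxiliary problems below are convex and are built from data already obtained. For (9) they reduce to projections on $B$. The letter $c$ denotes positive absolute constants.

For $\nu\ge2$ let $\gamma=1-2/\nu$; in the original units $\gamma=1-2L\varepsilon/\nu$. Define

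$$T(\delta)=\begin{cases}\gamma^{-1/2}\ln\big(1+\gamma^{1/2}\delta^{-1/4}\big),&\nu>2,\\ \delta^{-1/4},&\nu=2,\\ \delta^{-1/2},&\nu<2.\end{cases}\tag{10}$$

**Theorem 3.** *Let (2), (3) hold and $0<\delta\le1$. There is a deterministic method which makes at most $cT(\delta)$ calls, all in $B$, and finds $x\in B$ with $d(x)\le d^*+E+\delta$.*

For $\eta\ge0$ and $p\in B$ introduce

$$\Phi_\eta(x)=d(x)+\frac{1+\eta}2\big(\|x\|^2-1\big),\qquad\Delta_\eta(x)=\Phi_\eta(x)-\min_B\Phi_\eta,$$

$$\ell_p(x)=\operatorname{dist}\big(f(p)+f'(p)(x-p),C\big)-\frac12\|x-p\|^2+\frac{1+\eta}2\big(\|x\|^2-1\big).$$

The function $\ell_p$ is $\eta$-strongly convex, and (2) gives

$$\ell_p(x)\le\Phi_\eta(x)\le\ell_p(x)+\|x-p\|^2,\qquad x\in B.\tag{11}$$

Hence $\Phi_\eta=\sup_p\ell_p$ is $\eta$-strongly convex too. For $\eta>0$ denote its minimizer on $B$ by $x_\eta$.

Given $0<\eta\le1$ and $x_0=z_0\in B$, we put $\tau=\sqrt\eta/2$ and use the accelerated scheme (cf. [13, 14])

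$$\begin{aligned}p_k&=(1-\tau)x_k+\tau z_k,\\ z_{k+1}&=\arg\min_{z\in B}\big\{\ell_{p_k}(z)+\tau\|z-z_k\|^2\big\},\\ x_{k+1}&=(1-\tau)x_k+\tau z_{k+1}.\end{aligned}\tag{12}$$

**Lemma 3.** *For scheme (12), $\Delta_\eta(x_k)\le2(1-\tau)^k\Delta_\eta(x_0)$.*

**Proof.** By (11), convexity of $\ell_{p_k}$, and strong convexity of the auxiliary problem,

$$\begin{aligned}\Phi_\eta(x_{k+1})&\le(1-\tau)\Phi_\eta(x_k)+\tau\big[\ell_{p_k}(z_{k+1})+\tau\|z_{k+1}-z_k\|^2\big]\\ &\le(1-\tau)\Phi_\eta(x_k)+\tau\big[\Phi_\eta(x_\eta)+\tau\|x_\eta-z_k\|^2-(\tau+\eta/2)\|x_\eta-z_{k+1}\|^2\big].\end{aligned}$$

Since $\eta=4\tau^2$ and $\tau\le1/2$, we have $\tau+\eta/2\ge\tau/(1-\tau)$. Therefore each step multiplies the quantity

$$\Delta_\eta(x_k)+\frac{\tau^2}{1-\tau}\|z_k-x_\eta\|^2$$

by at most $1-\tau$. Initially it is at most $2\Delta_\eta(x_0)$, because $\tau^2/(1-\tau)\le\eta/2$. □

The next lemma is where regularity enters.

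**Lemma 4.** *For $\eta>0$,*

$$d(x_\eta)=0\quad\text{or}\quad\|x_\eta\|\ge\min\{1,\ \nu/(2+\eta)\}.\tag{13}$$

*Moreover, for $x\in B$ and $0\le\xi\le\eta$,*

$$\Delta_\xi(x)\le2\Delta_\eta(x)+\eta\min\{1,\ (2+2\eta-\nu)_+\}.\tag{14}$$

**Proof.** Suppose $d(x_\eta)>0$ and $\|x_\eta\|<1$. The distance to $C$ has a unit gradient $w$ at $f(x_\eta)$, and $f'(x_\eta)^*w+(1+\eta)x_\eta=0$. Thus $(1+\eta)\|x_\eta\|\ge\nu-\|x_\eta\|$, which is (13).

Put $u=x_{2\eta}$. The function $\xi\mapsto\Phi_\xi(x)-\Phi_\xi(u)$ is affine, nonnegative at $2\eta$, and at most $\Delta_\eta(x)$ at $\eta$. So it is at most $2\Delta_\eta(x)$ on $[0,\eta]$. It remains to estimate $\Delta_\xi(u)$.

If $d(u)=0$, then $u$ minimizes both $d$ and $\Phi_{2\eta}$. As $\Phi_\xi$ is a convex combination of these functions, $\Delta_\xi(u)=0$.

Otherwise, the inequality $\Phi_\xi\ge\Phi_{2\eta}$ on $B$ yields

$$\Delta_\xi(u)\le\Phi_\xi(u)-\Phi_{2\eta}(u)\le\eta(1-\|u\|^2).$$

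By (13), $1-\|u\|^2\le2(1-\|u\|)\le(2+2\eta-\nu)_+$. □

**Proof of Theorem 3.** Let $\eta_j=4^{-j}$. Put $q=2$ if $\nu\ge2$ and $q=1$ otherwise. Stage $j$ of the method produces a point with $\Delta_{\eta_j}\le\eta_j^q$. By (14), this point also satisfies

$$\Delta_\xi\le4\eta_j^q\qquad(0\le\xi\le\eta_j).\tag{15}$$

At stage $0$ we minimize $\ell_0$ over $B$, with $\eta=1$. By (11), this one call gives $\Delta_1\le1$.

At stage $j\ge1$ we make $10\cdot2^j$ steps of (12) with $\eta=\eta_j$, starting from the previous point. By (15) the initial gap is at most $64\eta_j^q$. By Lemma 3 it is multiplied by at most $2e^{-5}<1/64$, as required. Stages $0,\dots,J$ take at most $20\cdot2^J$ calls.

Consequently we reach $\Delta_0\le\delta$ in $c\delta^{-1/(2q)}$ calls. This is at most $cT(\delta)$, except possibly when $\nu>2$ and $\delta<\gamma^2$.

In that case we stop at the first $J$ with $\eta_J\le\gamma$, so that $2^J<2\gamma^{-1/2}$. Since $\nu-2=\nu\gamma\ge2\eta_J$, the last term of (14) vanishes for $\eta=\eta_J$. A further run of $k$ steps of (12) with this $\eta$ gives

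$$\Delta_0\le4\gamma^2e^{-k\sqrt\gamma/4}.$$

Thus $c\gamma^{-1/2}\ln(4\gamma^2/\delta)\le cT(\delta)$ calls again suffice.

We now have a point with $\Phi_0\le\min_B\Phi_0+\delta\le d^*+\delta$. Start the process of Lemma 2 from it. By (5), after $k$ steps

$$d(x_k)\le\max\{d^*+\delta+E,\ 1/(2k^2)\},$$

with $2^{-k}$ in place of $1/(2k^2)$ if $\nu\ge2$. In the latter case $T(\delta)\ge\ln(1+\delta^{-1/4})$, by concavity of the logarithm. So $cT(\delta)$ further calls are enough in all cases. □

For the scalar problem one can reach the best possible ratio of convergence. Let $\nu>2$ and

$$\theta=\sqrt\gamma,\qquad\rho=1-\theta,\qquad a=\frac{\theta}{1-\theta^2},\qquad g(x)=\frac12f(x)+\frac14\|x\|^2.$$

Let $\Pi$ be the projection on $B$. Starting from $p_0=z_0=0$, iterate

$$z_{k+1}=\Pi\big(\rho z_k-g'(p_k)/a\big),\qquad p_{k+1}=\rho^2p_k+a\rho\big((2+\rho)z_{k+1}-\rho^2z_k\big).\tag{16}$$

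After $N$ calls the output is $\bar z_N=z_N/\|z_N\|$, or any unit vector if $z_N=0$.

This is the triple momentum method [15] in a projected form (cf. [16]), applied to a convex problem equivalent to (9). We claim no novelty for its analysis in the convex case, but include it for completeness.

**Theorem 4.** *Let $Y=\mathbf R$, let (2) hold on all of $X$, and let (3) hold with $\nu>2$. Then for $N\ge1$*

$$f(\bar z_N)-f^*\le A\,(1-\sqrt\gamma)^{2N},$$

*where $A$ depends only on $\nu$.*

**Proof.** The function $g$ is convex and $g'$ is 1-Lipschitz. Put $\mu=a\theta=\nu/2-1$ and let $x^*$ minimize $g+\frac\mu2\|x\|^2$ on $B$. If $\|x^*\|<1$, then $g'(x^*)=-\mu x^*$, whence

$$1+\mu\le\|g'(0)\|\le(1+\mu)\|x^*\|,$$

a contradiction. So $\|x^*\|=1$ and $g'(x^*)+\mu x^*=-\kappa x^*$ with $\kappa\ge0$. Since $f=2(g+\frac\mu2\|x\|^2)-(\mu+\frac12)\|x\|^2$, the point $x^*$ solves (9).

Denote

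$$Z_k=z_k-x^*,\qquad s_k=g'(p_k)-g'(x^*),\qquad n_{k+1}=a\rho Z_k-s_k-aZ_{k+1},$$

$$\psi(z)=\kappa\big(1-(x^*,z)\big),\qquad\psi_k=\psi(z_k)\ge\frac\kappa2\|Z_k\|^2.$$

By (16), $n_k+\kappa x^*$ lies in the normal cone of $B$ at $z_k$ for $k\ge1$. This means

$$(n_k,z_k-z)\ge\psi_k-\psi(z)\qquad\forall z\in B.\tag{17}$$

We use the standard inequality [13, Theorem 2.1.5], valid for a convex function with 1-Lipschitz gradient on the whole space:

$$g(u)\ge g(p)+(g'(p),u-p)+\tfrac12\|g'(u)-g'(p)\|^2.$$

It shows that

$$\chi_k=g(p_k)-g(x^*)-(g'(x^*),p_k-x^*)-\tfrac12\|s_k\|^2\ge0.$$

Apply the same inequality with $p=p_k$, once for $u=p_{k-1}$ with weight $\rho^2$ and once for $u=x^*$ with weight $1-\rho^2$. The coefficients in the second formula of (16) sum to one, so we obtain

$$\begin{aligned}\chi_k-\rho^2\chi_{k-1}&\le\big(s_k,\ p_k-x^*-s_k-\rho^2(p_{k-1}-x^*-s_{k-1})\big)\\&=(s_k,\ 2a\rho Z_k-s_k-\rho^2n_k).\end{aligned}$$

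Next apply (17) for $z=x^*$ with weight $1+\rho$ and for $z=z_{k+1}$ with weight $1$. After multiplication by $a\rho^2$ this gives

$$a\rho^2\big((2+\rho)\psi_k-\psi_{k+1}\big)\le\rho^2(n_k,\ 2aZ_k+n_{k+1}+s_k).$$

The sum of the two right-hand sides equals

$$\rho^2\big(a^2\|Z_k\|^2+2a(n_k,Z_k)\big)-\|aZ_{k+1}+n_{k+1}\|^2+\rho^2(n_k,n_{k+1}).$$

Here $\rho^2(n_k,n_{k+1})\le\frac12\|n_{k+1}\|^2+\frac{\rho^2}2\|n_k\|^2$. As $2+\rho\ge\rho^2$, it follows that $W_{k+1}\le\rho^2W_k$ for $k\ge1$, where

$$W_k=\chi_{k-1}+a^2\|Z_k\|^2+2a(n_k,Z_k)+\tfrac12\|n_k\|^2-a\rho^2\psi_k.$$

By (17), $W_k\ge(a^2+a\kappa/2)\|Z_k\|^2$. Also $W_1$ is bounded in terms of $a$ alone, since $\chi_0\le1/2$, $\|Z_1\|\le2$ and $\|n_1\|\le1+3a$.

Finally, $f'(x^*)=-(2\kappa+\nu-1)x^*$ and $\|\bar z_N-x^*\|\le2\|Z_N\|$. Both $\bar z_N$ and $x^*$ are unit vectors, so (2) yields

$$f(\bar z_N)-f^*\le(\kappa+\nu/2)\|\bar z_N-x^*\|^2\le\max\{8/a,\ 2\nu/a^2\}\,W_N.\qquad\square$$

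For comparison, the ratio proved for the method of [2, Theorem 7] is $(1-\gamma)/(1+\gamma)$ in the distance to the solution. Method (16) has ratio $1-\sqrt\gamma$.

## 4 Local programming: lower bounds

All lower bounds hold already for the scalar problem (9). The *error* of a point $x\in B$ is $f(x)-f^*$.

For $\dim X=\infty$ and $N\ge1$, let $e_N$ be the infimum of the worst-case errors of deterministic methods making $N$ calls. The worst case is taken over functions satisfying (3), and (2) on all of $X$. Calls may be made anywhere in $X$. Minimizing the linearization at $0$ shows that $e_N\le1$.

**a. Up to the convexity radius.**

**Theorem 5.** *Let $\nu\ge2$. For every $\theta\in(\sqrt\gamma,1)$,*

$$e_N\ge\theta^2(\theta^2-\gamma)(1-\theta)^{2N}.\tag{18}$$

*Consequently:*

*a) if $\nu>2$, then $\lim e_N^{1/(2N)}=1-\sqrt\gamma$;*

*b) if $\nu=2$, then $N^4e_N$ lies between two positive absolute constants;*

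*c) if $2\le\nu\le4$ and $0<\delta\le10^{-3}$, then $e_N\le\delta$ implies $N\ge cT(\delta)$. Thus Theorem 3 is optimal up to an absolute factor throughout this range.*

**Proof.** Put

$$\rho=1-\theta,\qquad\mu=\frac{\theta^2}{1-\theta^2},\qquad t^*=\frac{\nu}{2(1+\mu)}=\frac{1-\theta^2}{1-\gamma}<1.$$

Write $X=\mathbf R\times H$ and $x=(t,z)$. Let $b_0,b_1,\dots$ be an orthonormal sequence in $H$, to be chosen later. Define

$$z^*=\sigma\sum_{i\ge0}\rho^ib_i,\qquad v_j=\sigma\Big(\sum_{i<j}\rho^ib_i+\frac{\rho^j}{\theta}b_j\Big),\qquad v_\infty=z^*,$$

where $\sigma>0$ is such that $x^*=(t^*,z^*)$ is a unit vector. Let $K=\operatorname{conv}\{v_0,\dots,v_{N-1},v_\infty\}$ and

$$g(z)=\max_{v\in K}\Big\{\mu\big(v,(1+\mu)z^*-z\big)-\frac{\mu^2}2\|v\|^2\Big\},$$

$$f(t,z)=\frac{t^2}2-\nu t+2g(z)-\frac12\|z\|^2.$$

The function $g$ is convex, and $-g'(z)$ is the projection of $(1+\mu)z^*-z$ on $\mu K$. Therefore $2g'(z)-z$ is nonexpansive, and $f$ satisfies (2) on $X$. Condition (3) is clear.

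Also $g'(z^*)=-\mu z^*$. Hence $x^*$ is a stationary point of the $2\mu$-strongly convex function $f+(\mu+\frac12)\|x\|^2$. It follows that

$$f(x)-f(x^*)\ge\mu\|x-x^*\|^2\qquad\forall x\in B.\tag{19}$$

We claim that if $k<N$ and $z\perp b_i$ for all $i\ge k$, then the maximum defining $g(z)$ is attained on $\operatorname{conv}\{v_0,\dots,v_k\}$.

All $v_j$ with $j\ge k$ have the same coordinates along $b_0,\dots,b_{k-1}$. Let $w_j$ be their remaining parts. Fix the weights of $v_0,\dots,v_{k-1}$ in a point $v\in K$, and let $\lambda\in[0,1]$ be the total weight of the other vertices. What is left to maximize is the concave function

$$\mu(1+\mu)\lambda\Big[(w,w_\infty)-\frac{\theta^2\lambda}2\|w\|^2\Big]$$

over convex combinations $w$ of the $w_j$. For $k<j\le\infty$, summation of geometric series gives

$$(w_k-w_j,\ w_\infty-\theta^2\lambda w_k)=\sigma^2\rho^{2k+1}\Big(\frac{1-\rho^{2(j-k)}}{1-\rho^2}-\lambda\Big)\ge0.$$

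So $w=w_k$ is a maximizer, and the claim follows. In particular, at such $z$ the values $g(z)$ and $g'(z)$ do not depend on $b_{k+1},b_{k+2},\dots$

Now let a method make calls at $x_0,\dots,x_{N-1}$ and output $x_N$. When $x_k$ is announced, choose $b_k$ orthogonal to the preceding $b_i$ and to the $H$-components of $x_0,\dots,x_k$. Choose all $b_i$ with $i\ge N$ in the same way after $x_N$ is announced. By the claim, all answers are those of one function $f$.

We have $\|x_N-x^*\|\ge\rho^N\|z^*\|$. Since $\mu\ge\theta^2$ and $\|z^*\|^2\ge1-t^*\ge\theta^2-\gamma$, inequality (19) gives (18).

Statement a) follows from Theorem 4 and from (18) with $\theta\downarrow\sqrt\gamma$. Statement b) follows from Theorem 3 and from (18) with $\theta=1/(N+1)$.

For c) take $\theta^2=\frac32\gamma+4\sqrt\delta$. Then $\theta<0.94$, so $1-\theta\ge e^{-3\theta}$. Also $\theta^2-\gamma\ge\theta^2/3$. With $s=\gamma^{1/2}\delta^{-1/4}$, the inequality $e_N\le\delta$ implies

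$$N\ge\frac1{6\theta}\ln\frac{\theta^4}{3\delta}=\delta^{-1/4}\,\frac{\ln\big((4+3s^2/2)^2/3\big)}{6\sqrt{4+3s^2/2}}.$$

On the other hand $T(\delta)=\delta^{-1/4}\ln(1+s)/s$, with the limiting value at $s=0$. The ratio of the two expressions is a positive continuous function of $s\ge0$ with a positive limit at infinity. □

**b. Beyond the convexity radius.** We use $\varphi$, $\varphi_*$ and $\zeta$ from (7). A *local call* returns the germ of $f$ at a point, and hence all derivatives that exist there.

**Theorem 6.** *Let $0\le\nu<2$ and $0<\delta<E$.*

*a) $E\le e_N\le E+cN^{-2}$ for all $N\ge1$.*

*b) For every randomized method on $\mathbf R^{n+1}$ making at most $N$ local calls, there is a function satisfying (3), and (2) on the whole space, on which the method has error less than $E-\delta$ with probability at most $(N+1)e^{-n\delta^2/18}$.*

*c) Fix $\delta$ and a rational $\nu$. Consider the functions*

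$$f_K(t,z)=\varphi(t)-\tfrac12\operatorname{dist}(z,K)^2,$$

*where $K\ni0$ is a polytope in $\mathbf R^n$ given as the convex hull of rational points. They satisfy (2), (3). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees error less than $E-\delta$ for them.*

*d) Fix a rational $\nu$. Unless $\mathrm P=\mathrm{NP}$, no algorithm minimizes on $B$ all quartic polynomials satisfying (2), (3) in time polynomial in the input size and the reciprocal of the required error.*

**Proof.** a) The upper bound follows from Theorem 3. For the lower bound, run the method on the function $\varphi(t)$. Choose a unit vector $v\in H$ orthogonal to all calls and to the output. The function $\varphi(t)-\frac12(v,z)^2$ gives the same answers. Its value at the output is at least $\varphi_*$, whereas by (7) it equals $\varphi_*-E$ at $(\nu/2,\zeta v)$.

b) Put $\alpha=\delta/3$. For a unit vector $v\in\mathbf R^n$ let

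$$u(z)=\frac{(v,z)-\alpha\sqrt{1+\|z\|^2}}{1+\alpha},\qquad f_v(t,z)=\varphi(t)-\frac12u(z)_+^2.\tag{20}$$

The function $u$ is concave, $\|u'\|\le1$ and $\|u''\|\le\alpha/\sqrt{1+\|z\|^2}$. On the convex set $\{u>0\}$ we have $u\le\|z\|$, so the eigenvalues of $u'u'^T+uu''$ lie in $[-1,1]$. Outside this set the continuous gradient of $u_+^2$ vanishes. Hence (2) holds everywhere, and (3) is clear.

Since $u(\zeta v)\ge\zeta-\delta$, identity (7) gives

$$\min_Bf_v\le\varphi_*-E+\delta.\tag{21}$$

Fix the random choices of the method and run it on $\varphi(t)$. This produces at most $N+1$ points, including the output. If $u<0$ at all of them, the run on $f_v$ is the same, and its error is at least $E-\delta$.

Now take $v$ uniformly distributed on the sphere. The inequality $u(z)\ge0$ implies $z\ne0$ and $(v,z)\ge\alpha\|z\|$. For fixed $z$ this has probability at most $e^{-n\alpha^2/2}$ [18, Lemma 2.2]. Summing over the points and averaging over the random choices proves the assertion for some $v$.

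c) The gradient of $\frac12\operatorname{dist}(z,K)^2$ is nonexpansive, so (2), (3) hold. We use Brieden's theorem [19] (see also [20]): unless $\mathrm P=\mathrm{NP}$, the Euclidean width

$$w=\min_{\|v\|=1}\ \max_{p,p'\in Q}(v,p-p')$$

of a finite set $Q\subset\mathbf Q^n$, with $n$ part of the input, cannot be approximated within any constant factor in polynomial time.

Suppose the algorithm exists. Apply it to $K=s\operatorname{conv}(Q-Q)$, $s>0$, and let $(t,z)$ be its output. If $sw\ge1$, then $K$ contains the unit ball, so $z\in K$.

If $sw\le\delta$, then $K$ lies in a half-space $(v,z)\le\delta$ with $\|v\|=1$. Thus $\operatorname{dist}(\zeta v,K)\ge\zeta-\delta$, and (21) holds for $f_K$. The output then has $f_K<\varphi_*$, so $z\notin K$.

Membership in $K$ is decided by linear programming, and the case $w=0$ by linear algebra. If $w>0$, then $|\log w|$ is bounded by a polynomial in the input size. Trying polynomially many powers of two, we find $s$ such that the answer is $z\notin K$ for $s$ and $z\in K$ for $2s$. Then $\delta/(2s)<w<1/s$, which determines $w$ within the constant factor $2/\delta$.

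d) For a graph on $n$ vertices with clique number $\omega$, let $p(z)$ be the sum of $z_i^2z_j^2$ over its edges. By the Motzkin–Straus theorem [21], the maximum of $p$ on the unit sphere is $\kappa=\frac12(1-1/\omega)$. Direct differentiation gives $\|p''(z)\|\le6\|z\|^2$. Fix a rational $\beta\in(0,E/6]$. Then

$$f(t,z)=\varphi(t)-\frac{1-6\beta}2\|z\|^2-\beta p(z)$$

satisfies (2), (3). Its minimum on $B$ is

$$M(\kappa)=\min_{t^2+r^2\le1}\Big\{\varphi(t)-\frac{1-6\beta}2r^2-\beta\kappa r^4\Big\}.$$

By (7), $M(\kappa)\le\varphi_*-E/2$. The expression in braces is at least $\varphi_*-r^2/2$, so $r^2\ge E$ at a minimizer. Hence $M$ drops by at least $\beta E^2/(2n^2)$ when $\omega$ increases by one.

The $n$ possible values of $M$ can be tabulated to any inverse polynomial accuracy on a planar grid. Minimization of $f$ with error $\beta E^2/(8n^2)$ therefore determines $\omega$, which is an NP-hard task. □

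## 5 Control applications

**a. Reachable sets.** Let $X=L_2$ and let $f:u\mapsto x(t_1)$ be the endpoint map of a nonlinear control system on a fixed time interval. Suppose that (2) holds. Then (3) holds with $\nu^2$ equal to the least eigenvalue of the controllability Gramian of the linearized system. This eigenvalue may be zero.

By Theorem 1, the set reachable with $\|u\|\le\varepsilon$ lies in the convex set $G$, at Hausdorff distance at most $E$ from it. By Theorem 3, the system can be steered to within $d^*+E+\delta L\varepsilon^2$ of a closed convex target. This takes $cT(\delta)$ integrations of the system and its linearization, with $T$ computed for the normalized constant $\nu/(L\varepsilon)$.

**b. Minimum-energy control.** Here one seeks the solution of $f(x)\in C$ of least norm. Let (2) hold on all of $X$, let (3) hold with $\nu>0$, and put

$$h=\frac{L\,d(0)}{\nu^2}>0.$$

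Under the Kantorovich-type condition $h\le1/2$, Newton's method finds some solution. For the solution of least norm the threshold is smaller.

**Proposition 1.** *If $h<3/8$, the solution of least norm is unique, and scheme (12) converges to it linearly with a ratio depending only on $h$.*

*For each $h\in(3/8,1/2]$ there is $\lambda>1$ with the following property. In the worst case over scalar functions with this value of $h$, a method that finds, with probability at least $1/2$, a solution of norm at most $\lambda$ times the least one needs a number of local calls exponential in the dimension.*

**Proof.** Take $\varepsilon=(\nu/L)(1-\sqrt{1-2h})$ and normalize as before. Then $\nu\ge1$ and $d(0)=\nu-1/2$, so Lemma 2 gives a solution in $B$. The inequality $h<3/8$ is equivalent to $\nu>2$.

For $\nu>2$ put $\eta=\min\{1,\nu-2\}$. By (13), either $d(x_\eta)=0$ or $\|x_\eta\|=1$. In the second case $d(x_\eta)=\min_B\Phi_\eta\le0$ as well. So $x_\eta$ is a solution. Being the only minimizer of $\Phi_\eta$, it is the only solution of least norm. Lemma 3 and strong convexity give linear convergence.

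For $1\le\nu<2$ take the functions (20) with $\delta=E/2$, and $C=(-\infty,\varphi_*]$. Then $d(0)=\nu-1/2$. Since $f_v$ is 3-Lipschitz on $B$, (21) provides a solution of norm at most $1-E/6$. Every solution with $u(z)\le0$ has $t\ge1$. Hence, if $\lambda(1-E/6)<1$, the method must find a point with $u(z)>0$. The probability estimate in the proof of Theorem 6 b) applies. □

## 6 Conclusions

For maps described by the constants $L$ and $\nu$, the largest nonconvexity of the image of a ball equals the least error that efficient minimization can guarantee. Both vanish exactly up to Polyak's radius.

These are worst-case statements, and special functions, such as quadratic ones, remain tractable on larger balls. The lower bounds on convergence rates are proved for deterministic methods. The exact ratio $1-\sqrt\gamma$ is established only for the scalar problem, and we do not know whether it is attainable for all problems (8).
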